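\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{defi}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\begin{document}
\title{The Exact Number of Sparse Plaintexts for\\ Key Retrieval in Bilinear Compressive Security}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bilinear Compressive Security, a sparse message is multiplied by a secret matrix and then convolved with a random filter. Flinth, Einsele, Kylberg, Orlicki and Wunder proved that, for phase symmetric filters, at least of the order of $\max(n^2/s^2,n)$ plaintexts of length $n$ and sparsity $s$ are needed to tell all keys apart.

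We determine the threshold. For all $n$ and all $2\le s\le n/2$, it equals $\lceil n(2n-1)/s\rceil$. This holds for every phase symmetric filter distribution that allows key retrieval at all, and we characterize those distributions. For $s>n/2$, we show that $4n-4$ plaintexts suffice, which is optimal up to an additive $O(\log n)$.

Equivalently, we find the least number of $s$-sparse measurement vectors that do phase retrieval on $\C^n$ when $s\le n/2$. The lower bound is a short dimension count. The matching construction combines a criterion for generic vectors with prescribed supports with a packing of the chords of a polygon.
\end{abstract}

\section{Introduction}

A compressed sensing matrix can double as a secret key \cite{rachlin}. If Alice and Bob share $Q\in\C^{m\times n}$, Alice can send $Qx$ in place of a sparse message $x\in\C^n$, and Bob can decode by sparse recovery. Such a key does not survive reuse: an eavesdropper Eve who sees the encryptions of a basis finds $Q$ by linear algebra.

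\subsection{Bilinear compressive security}

Flinth, Orlicki, Einsele and Wunder \cite{bcs1} proposed to transmit
$$
y=h*Qx
$$
instead, with a new random filter $h$ for each message. They called the scheme Bilinear Compressive Security (BCS), and asked how many plaintexts Eve needs in order to identify an arbitrary key when she is given the exact law of each ciphertext.

The best answer so far is the main theorem of Flinth, Einsele, Kylberg, Orlicki and Wunder \cite{bcs2}. Suppose that the law of $h$ is invariant under multiplication by unit scalars. Then $1$-sparse plaintexts never suffice, and for $s\ge2$ the number $M$ of $s$-sparse plaintexts is bounded from below by
\begin{equation}\label{eq:old}
\max\Big(\frac{n(n-1)}{s(s-1)},\ 4n-2-2\log_2(n-1)\Big).
\end{equation}
Their proof shows that the plaintexts have to do phase retrieval. The first term arises because any two coordinates must occur together in some support. No matching upper bound is given in \cite{bcs1,bcs2}.

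\subsection{Phase retrieval with sparse measurement vectors}

Without a sparsity constraint, the number of vectors needed for phase retrieval on $\C^n$ has been studied since \cite{bce}; see also \cite{bcmn}. Generic families of $4n-4$ vectors suffice, and no smaller family does if $n=2^r+1$ \cite[Theorem~1.1, Proposition~5.4]{cehv}. For $n>4$, at least
\begin{equation}\label{eq:top}
4n-2-2\alpha(n-1)
\end{equation}
vectors are necessary, where $\alpha$ is the binary digit sum \cite{wangxu}; this refines a bound from \cite{hmw}. The minimum is $11$ for $n=4$ \cite{vinzant,huangkim} and at most $19$ for $n=6$ \cite{kim}.

The literature on sparse phase retrieval, e.g.\ \cite{wangxusparse}, constrains the \emph{signal}. In BCS the signal is arbitrary and the \emph{measurement vectors} are sparse. We know of no bound for this problem that improves the order of \eqref{eq:old}. Sparsest possible matrices have been found for other properties, for instance for frames with a prescribed spectrum \cite{chkk} and for generator matrices of MDS codes \cite{dau}. Our plan resembles that of \cite{dau}: we first find a combinatorial condition on the zero pattern, and then a balanced pattern that satisfies it.

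\subsection{Contributions}

We prove the following; the precise statement is Theorem~\ref{th:main}.

\begin{itemize}
\item Key retrieval requires $M\ge n(2n-1)/s$. This exceeds the first term of \eqref{eq:old} by a factor of more than $2(s-1)$. It is superlinear in $n$ for all $s=o(n)$, whereas \eqref{eq:old} is linear once $s\ge\sqrt n$.

\item The new bound is attained exactly. For every $n$ and every $2\le s\le n/2$, there are $\lceil n(2n-1)/s\rceil$ vectors of sparsity $s$ that do phase retrieval. No divisibility condition is needed, and $n$ need not be large. For $s>n/2$, $4n-4$ vectors suffice. This construction is the main work of the paper.

\item The threshold does not depend on the filter. A phase symmetric distribution either prevents key retrieval altogether, or has exactly the threshold above.
\end{itemize}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:security} proves the lower bound and derives the main theorem from the construction, which is carried out in Section~\ref{sec:proof}. We end with a discussion of what the theorem does and does not say.

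\section{System model}\label{sec:model}

We work in the infinite-sample model of \cite{bcs1,bcs2}.

\subsection{Notation}
Throughout, $n\ge2$. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\C^S$ is the space of vectors supported in $S$. The standard basis vectors are $e_i$. We write $*$ for circular convolution and $\widehat w$ for the discrete Fourier transform. For a vector or matrix $w$, the class of $w$ modulo unit scalars is $[w]$. A \emph{list} of sets may have repeated members, and these are always counted separately.

\subsection{Adversarial model}
The key is a matrix $Q\in\C^{m\times n}$, and $\calD$ is a public distribution on $\C^m$. Each encryption uses an independent filter $h\sim\calD$. Plaintexts $x_1,\dots,x_M\in\C^n$ are fixed in advance. Eve knows them, and is told the law of $h*Qx_k$ for each $k$.

We assume that $\calD$ is \emph{phase symmetric}: $\theta h\sim\calD$ whenever $h\sim\calD$ and $|\theta|=1$. Eve's data then depend only on $[Q]$.

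\begin{defi}
The family $(x_k)$ \emph{retrieves the key} if the laws of $h*Qx_1,\dots,h*Qx_M$ determine $[Q]$, for every $Q\in\C^{m\times n}$. It \emph{does phase retrieval} if the numbers $|q^*x_k|$ determine $[q]$, for every $q\in\C^n$.
\end{defi}

Let $M_\calD(n,s)$ be the least number of $s$-sparse vectors that retrieve the key, and $\mu(n,s)$ the least number that do phase retrieval. Either is $\infty$ if no such family exists.

\section{Security analysis}\label{sec:security}

We first remove the filter from the problem, and then count plaintexts.

\subsection{Phase symmetric filters}

\begin{defi}
A phase symmetric distribution $\calD$ is \emph{separating} if the law of $h*w$ determines $[w]$, for every $w\in\C^m$.
\end{defi}

\begin{rem}
Suppose that $h$ has finite second moments and that $\mathbb E[\widehat h\,\widehat h^*]$ has no zero entry. Then $\calD$ is separating, because the second moments of the Fourier transform of $h*w$ are known nonzero multiples of the entries of $\widehat w\,\widehat w^*$. This is the identity behind the covariance attack of \cite{bcs2}. One example is the identity filter times a uniform phase. In contrast, if $m\ge2$ and $\calD$ is invariant under cyclic shifts, then $h*e_1$ and $h*e_2$ have the same law, and $\calD$ is not separating.
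\end{rem}

Part (b) of the next proposition is essentially the equivalence between projective measurements and phase retrieval established in \cite{bcs1,bcs2}. We give a short proof by polarization.

\begin{prop}\label{prop:filter}
Let $\calD$ be phase symmetric.
\begin{enumerate}[(a)]
\item If $\calD$ is not separating, no family retrieves the key.
\item If $\calD$ is separating, a family retrieves the key if and only if it does phase retrieval.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take $[w]\ne[w']$ such that $h*w$ and $h*w'$ have the same law. The keys $we_1^*$ and $w'e_1^*$ are inequivalent. They give the same law for every plaintext $x$, since $h*(we_1^*x)=(e_1^*x)(h*w)$.

(b) Knowing the law of $h*Qx_k$ is now the same as knowing $[Qx_k]$. If $[q]\neq[q']$ and $|q^*x_k|=|q'^*x_k|$ for all $k$, the keys $e_1q^*$ and $e_1q'^*$ cannot be told apart.

Conversely, let $(x_k)$ do phase retrieval, and let $[Qx_k]=[Q'x_k]$ for all $k$. For every $z\in\C^m$ we have $|z^*Qx_k|=|z^*Q'x_k|$. Hence $[Q^*z]=[Q'^*z]$, that is,
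$$
Q^*zz^*Q=Q'^*zz^*Q'.
$$
The matrices $zz^*$ span $\C^{m\times m}$, so we may replace $zz^*$ by $e_ie_j^*$. This gives $\overline{Q_{ia}}Q_{jb}=\overline{Q'_{ia}}Q'_{jb}$ for all $i,j,a,b$, and therefore $[Q]=[Q']$.
\end{proof}

\subsection{Sparse plaintexts}

We use a standard reformulation of phase retrieval.

\begin{lem}[{\cite[Lemma~9]{bcmn}}]\label{lem:rank2}
A family $(x_k)$ fails to do phase retrieval if and only if some nonzero Hermitian matrix $H$ of rank at most two has $x_k^*Hx_k=0$ for all $k$.
\end{lem}

The first term of \eqref{eq:old} comes from matrices $H$ with two nonzero entries. Using a whole row and column gives more.

\begin{lem}\label{lem:degree}
If $(x_k)$ does phase retrieval, then every coordinate lies in the support of at least $2n-1$ of the $x_k$.
\end{lem}

\begin{proof}
The Hermitian matrices that vanish outside row $i$ and column $i$ form a real vector space of dimension $2n-1$, and all have rank at most two. By Lemma~\ref{lem:rank2}, the real linear map $H\mapsto(x_k^*Hx_k)_k$ is injective on this space. Its $k$th component is identically zero unless $i$ is in the support of $x_k$.
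\end{proof}

Lemma~\ref{lem:degree} also follows from the span condition of \cite[Theorem~4]{bcmn} at the vector $e_i$. It tests injectivity only near the $n$ coordinate axes. Nevertheless, the count it gives can be met with no loss other than rounding.

\begin{theo}\label{th:construction}
Let $2\le s\le n$, and put
$$
M=\begin{cases}\lceil n(2n-1)/s\rceil&\text{if }s\le n/2,\\ 4n-4&\text{if }s>n/2.\end{cases}
$$
There are sets $S_1,\dots,S_M\subseteq\{1,\dots,n\}$ of size at most $s$ such that almost every family $(x_k)\in\C^{S_1}\times\dots\times\C^{S_M}$ does phase retrieval.
\end{theo}

We prove this in Section~\ref{sec:proof}. It yields our main result.

\begin{theo}\label{th:main}
Let $1\le s\le n$ and let $\calD$ be phase symmetric.
\begin{enumerate}[(a)]
\item A family that retrieves the key has at least $n(2n-1)$ nonzero entries in total. In particular, $M_\calD(n,s)\ge n(2n-1)/s$.
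\item If $\calD$ is separating and $2\le s\le n/2$, then
$$
M_\calD(n,s)=\mu(n,s)=\Big\lceil\frac{n(2n-1)}{s}\Big\rceil .
$$
\item If $\calD$ is separating and $s>n/2$, then
$$
\mu(n,n)\le M_\calD(n,s)=\mu(n,s)\le4n-4 .
$$
\item If $\calD$ is not separating, or if $s=1$, then $M_\calD(n,s)=\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
By Proposition~\ref{prop:filter}, a family that retrieves the key does phase retrieval. Summing Lemma~\ref{lem:degree} over the coordinates gives (a). For separating $\calD$, the same proposition gives $M_\calD(n,s)=\mu(n,s)$, so (b) and (c) follow from (a) and Theorem~\ref{th:construction}. The first case of (d) is Proposition~\ref{prop:filter}(a). The second is from \cite{bcs2}: apply Lemma~\ref{lem:rank2} with $H=e_1e_2^*+e_2e_1^*$.
\end{proof}

For example, take $n=1000$ and $s=20$. The bound \eqref{eq:old} says that at least $3979$ plaintexts are needed, while the exact number for a separating filter is $99950$. In part (c), the two bounds coincide if $n=2^r+1$ \cite{cehv}. By \eqref{eq:top}, they differ by at most $2\alpha(n-1)-2$ for every $n>4$.

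\section{Proof of Theorem \ref{th:construction}}\label{sec:proof}

We reduce the theorem to a counting condition on the supports. We then place the coordinates on a circle and verify the condition with noncrossing chords, separately for $s<n/2$ and for $s\ge n/2$.

\subsection{A condition on the supports}

We call the coordinates \emph{points}. A \emph{$(t,c)$-coloring} colors exactly $t$ of the points, using exactly $c$ colors. A set is \emph{mixed} if it contains two colored points of different colors.

\begin{defi}
A list of subsets of the $n$ points is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] Every $(t,c)$-coloring with $c\ge2$ makes at least $2(t+c-3)$ members mixed.
\item[(A2)] Every set of $f$ points, $1\le f\le n-1$, meets at least $2n+2f-3$ members.
\item[(A3)] At least $4n-4$ members are nonempty.
\end{enumerate}
\end{defi}

The next proof follows the incidence dimension count of \cite{cehv}. With sparse vectors, some of the equations $x_k^*Hx_k=0$ hold trivially, so we must stratify by the zero pattern of $H$. We use the following standard fact \cite[Sections~2.8 and~9.3]{bcr}. If $A\to B$ is a continuous semialgebraic surjection whose fibers all have dimension at most (at least) $d$, then $\dim A$ is at most (at least) $\dim B+d$. All dimensions are real.

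\begin{prop}\label{prop:generic}
If $S_1,\dots,S_M$ is admissible, then almost every family in $\calX=\C^{S_1}\times\dots\times\C^{S_M}$ does phase retrieval.
\end{prop}

\begin{proof}
Suppose that $(x_k)$ fails, and take $H$ from Lemma~\ref{lem:rank2}. If $H$ is semidefinite, some $u\ne0$ is orthogonal to all $x_k$, and we replace $H$ by $uv^*+vu^*$ with $v$ independent of $u$. We may thus assume that $H$ has one positive and one negative eigenvalue. It can then be written as
$$
H=W\Lambda W^*,\qquad \Lambda=\operatorname{diag}(1,-1),
$$
with $W\in\C^{n\times2}$ of rank two.

Write the rows of $W$ as $(u_i,v_i)$, and let $F=\{i:|u_i|\ne|v_i|\}$. Each nonzero row outside $F$ has the form $u_i(1,\theta_i)$ with $|\theta_i|=1$. Group these rows into classes $P_1,\dots,P_c$ by the value of $\theta_i$. We call $\tau=(F,\{P_1,\dots,P_c\})$ the \emph{type} of $W$. Let $f=|F|$, and let $t$ be the number of nonzero rows. Since $W$ has rank two, $f+c\ge2$.

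The type can be read off from the zero pattern of $H$. Indeed, $H$ and $W$ have the same zero rows, $H_{ii}\ne0$ exactly for $i\in F$, and for $i,j\in P_1\cup\dots\cup P_c$ we have
$$
H_{ij}=u_i\overline{u_j}\,(1-\theta_i\overline{\theta_j}).
$$

The matrices $W$ of type $\tau$ form a semialgebraic set of dimension at most $4f+2(t-f)+c$. Let $\calH_\tau$ be its image under $W\mapsto H/\|H\|_{\mathrm F}$. The five-dimensional group $\{rU:r>0,\ U\Lambda U^*=\Lambda\}$ acts freely on each fiber by right multiplication. Hence
\begin{equation}\label{eq:dim}
\dim\calH_\tau\le2t+2f+c-5 .
\end{equation}

Call $k$ \emph{active} if $S_k$ meets $F$ or meets two of the classes. We claim that at least $2t+2f+c-4$ indices are active.
\begin{itemize}
\item If $c\ge2$, give each class and each point of $F$ its own color. Mixed sets are active, and by (A1) there are at least $2(t+f+c-3)\ge2t+2f+c-4$ of them.
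\item If $c\le1$ and $f<n$, then $f\ge1$, and (A2) gives $2n+2f-3\ge2t+2f+c-4$ active indices.
\item If $f=n$, then $c=0$, and the claim is (A3).
\end{itemize}

For $H\in\calH_\tau$ and active $k$, the principal submatrix of $H$ on $S_k$ is nonzero. So $x_k^*Hx_k$ is a nonzero real polynomial on $\C^{S_k}$, and its zero set has codimension at least one. The families $(x_k)$ with $x_k^*Hx_k=0$ for all $k$ therefore have codimension at least $2t+2f+c-4$ in $\calX$. By \eqref{eq:dim}, the set of all such pairs $(H,(x_k))$ with $H\in\calH_\tau$ has dimension less than $\dim\calX$. Its projection to $\calX$ has measure zero, and there are finitely many types.
\end{proof}

It remains to construct admissible lists of the stated length whose members have at most $s$ points.

\subsection{Noncrossing chords}

Place the elements of $\Z_n$ in order on a circle. Two segments between these points \emph{cross} if their four endpoints are distinct and alternate around the circle. The use of noncrossing segments is suggested by the classical noncrossing basis for polynomials in the $2\times2$ minors of an $n\times2$ matrix \cite[Section~3.7]{sturmfels}. We need only elementary facts about them.

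\begin{lem}\label{lem:planar}
For every $(t,c)$-coloring of points on a circle with $c\ge2$, there are $t+c-3$ pairwise noncrossing segments, each joining points of different colors.
\end{lem}

\begin{proof}
We use induction on $t$. If $t=c$, triangulate the polygon spanned by the colored points. Together with its sides, this gives $2t-3$ segments (one segment if $t=2$). If $t>c$, some color occurs twice. Some point $i$ of that color is adjacent, in the cyclic order of the colored points, to a point $j$ of another color. Uncolor $i$ and apply the induction hypothesis. Then add the segment $ij$, which crosses none of the others.
\end{proof}

A \emph{chord} is an ordered pair $(i,j)$ of distinct points, so each segment gives two chords. Its \emph{tail} is $i$, its \emph{head} is $j$, and its \emph{length} is the residue of $j-i$ in $\{1,\dots,n-1\}$. Chords cross if their segments do. In particular, $(i,j)$ and $(i',j')$ cross if they have integer representatives with
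\begin{equation}\label{eq:cross}
i<i'<j<j'<i+n .
\end{equation}

\begin{lem}\label{lem:fork}
Let $(i,j)$ have length $d$, and let $d',d''>d$ satisfy $d'+d''-d<n$. Then the chord of length $d'$ with tail $i$ crosses the chord of length $d''$ with head $j$.
\end{lem}

\begin{proof}
With $j=i+d$, we have $j-d''<i<j<i+d'<j-d''+n$.
\end{proof}

\begin{defi}
A list of sets \emph{serves} a set $\calE$ of chords if every noncrossing $\Gamma\subseteq\calE$ can be mapped injectively into the list, with each chord going to a member that contains both of its endpoints.
\end{defi}

A list that serves $\calE$ also serves the set of reversed chords. If two lists serve $\calE$ and $\calE'$, their concatenation serves $\calE\cup\calE'$. By Lemma~\ref{lem:planar}, a list that serves all chords satisfies (A1).

\subsection{The case $s<n/2$}

Most chords are served in bands of $s$ consecutive lengths.

\begin{lem}\label{lem:band}
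Let $s\geq 2$, $d\ge1$ and $d+2s-2<n$. The chords of lengths $d,\dots,d+s-1$ are served by $2n$ sets of size $s$.
\end{lem}

\begin{proof}
Put $\Delta=d+s-1$. For $i,j\in\Z_n$, let
\begin{align*}
A_i&=\{i\}\cup\{i+r:d\le r\le\Delta-1\},\\
B_j&=\{j\}\cup\{j-r:d\le r\le\Delta,\ r\ne\Delta-1\}.
\end{align*}
Let $\Gamma$ be a noncrossing set of chords with these lengths, and let $(i,j)\in\Gamma$. Send $(i,j)$ to $B_j$ if its length is $\Delta$, and to $A_i$ if its length is $\Delta-1$. If its length is at most $\Delta-2$, send it to $A_i$ if it is the longest chord of $\Gamma$ with tail $i$, and to $B_j$ otherwise. In the last case it is the longest chord of $\Gamma$ with head $j$, by Lemma~\ref{lem:fork} and $2\Delta-d<n$.

Each chord is contained in its image. Suppose that two chords go to the same $A_i$ or to the same $B_j$. They share their tail or their head, respectively, and the shorter one has length at most $\Delta-2$. But a chord of such a length goes to $A_i$ only if it is the longest with tail $i$, and to $B_j$ only if it is the longest with head $j$. So the map is injective.
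\end{proof}

For the rest of this subsection, let $2\le s<n/2$, and write
$$
n-1=ps+\ell,\qquad p\ge2,\quad0\le\ell\le s-1 .
$$
The \emph{middle chords} are the $\ell n$ chords with lengths
$$
d_r=(p-1)s+r,\qquad r=1,\dots,\ell .
$$
All these lengths lie between $s+1$ and $n-s-1$. The middle chords do not fill a band, and we have to serve them economically enough to leave room for one more occurrence of every point.

\begin{lem}\label{lem:middle}
There is a list of $\lceil(2\ell+1)n/s\rceil$ sets that serves the middle chords and has the following property. One can assign to every point $w$ a member $T(w)$ not containing $w$, in such a way that all members have size at most $s$ after each $w$ is inserted into $T(w)$.
\end{lem}

\begin{proof}
A \emph{spiral} is a sequence of middle chords in which the tail increases by one modulo $n$ at each step, and the length never decreases. Any two terms of a spiral that are at most $s$ steps apart cross. Indeed, they are $(i,i+d)$ and $(i+r,i+r+d')$ with $1\le r\le s<d\le d'\le n-s-1$, and \eqref{eq:cross} applies. The chords of any given set of middle lengths can be arranged in a spiral that starts at any prescribed tail and changes length every $n$ steps.

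Put $a=\lfloor s/2\rfloor$. The endpoints of a group of pairwise crossing chords form a set that serves the group, because a noncrossing set contains at most one of these chords.

\emph{Step 1: splitting the middle chords.} We find integers $g,E\ge0$ with
\begin{equation}\label{eq:E}
gs+E=\ell n,\qquad \frac Ea\le\frac{2E+n}{s},
\end{equation}
such that $gs$ of the middle chords are served by $2g$ sets of size at most $s$, and the other $E$ are divided into $\lceil E/a\rceil$ groups of pairwise crossing chords. All these groups have $a$ chords, except that the last may have fewer.

If $s$ is even, take $g=0$, and cut a spiral of all middle chords into consecutive groups.

Now let $s=2a+1$, and put $b=\lfloor\ell/2\rfloor$. Arrange the chords of lengths $d_1,d_3,\dots,d_{2b-1}$ in a spiral, and write
$$
bn=2ag+\rho,\qquad0\le\rho<2a .
$$
Set aside the first $\rho$ terms, which have length $d_1$. Cut the rest into $g$ consecutive \emph{runs} of $2a$ chords. The chords of a run cross pairwise. Each run contains two consecutive chords $(i,j)$ and $(i+1,j+1)$ of equal length. For $a=1$ this holds because $b\le1$, and for $a\ge2$ because changes of length are $n$ steps apart. Choose one such pair in each run, and \emph{attach} the chord $(i,j+1)$ to the run.

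Divide the run into two halves of $a$ chords, not necessarily consecutive, with $(i,j)$ in the first half and $(i+1,j+1)$ in the second. Form one set from the endpoints of the first half together with $j+1$, and another from the endpoints of the second half together with $i$. Both have size at most $s$, and both contain $i$ and $j+1$. They serve the run together with its attached chord: a noncrossing set contains at most one chord of the run, which takes the set of its half, and the attached chord takes a remaining set.

The attached chords are distinct, and have lengths among $d_2,d_4,\dots,d_{2b}$. So $gs$ chords are now served by $2g$ sets. Moreover, $(i,j+1)$ and $(i+1,j+2)$ are never both attached, since $(i+1,j+1)$ would then lie in two runs.

Form a second spiral from the $\rho$ chords set aside, followed by all middle chords with lengths other than $d_1,d_3,\dots,d_{2b-1}$. Delete the attached chords, and cut the remaining $E$ chords into consecutive groups of $a$. Any $s+1=2a+2$ consecutive terms of this spiral split into $a+1$ adjacent pairs. A pair can be deleted entirely only if the length changes within it, which happens for at most one of the pairs. So at least $a$ of these terms survive. It follows that two chords of the same group are at most $s$ steps apart in the spiral, and hence cross.

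For odd $s$, the inequality in \eqref{eq:E} says that $E\le an$. We have
$$
E=(\ell-b)n+\rho-g,\qquad\ell-b=\lceil\ell/2\rceil\le a .
$$
If $\ell-b<a$, we are done because $\rho<n$. If $b=0$, we are done because $\rho=0$. Otherwise $\ell\ge2a-1$, so $b\ge\max(1,a-1)$ and $n\ge2s+\ell+1>6a$. Then
$$
g=\lfloor bn/(2a)\rfloor\ge3b\ge2b+1\ge2a-1\ge\rho,
$$
and again $E\le an$.

\emph{Step 2: inserting the points.} Put $R=\lceil(2E+n)/s\rceil$. By \eqref{eq:E}, there are at most $R$ groups. Take their sets of endpoints, and add empty sets until there are $R$ sets. Call these sets \emph{open}. Together with the $2g$ sets of Step~1, they serve the middle chords, and
$$
2g+R=\lceil(2\ell+1)n/s\rceil .
$$

Give each open set $S$ exactly $s-|S|$ vacancies. There are $Rs-2E\ge n$ vacancies in total. A point may occupy a vacancy of $S$ if it does not belong to $S$. By Hall's marriage theorem \cite{hall}, it suffices to show that for every nonempty set $X$ of points, at least $|X|$ vacancies are available to some point of $X$.

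The unavailable vacancies are those of the open sets that contain $X$. If $|X|\ge s$, there are none. Let $|X|<s$. Each point is an endpoint of $2\ell$ middle chords, so at most $2\ell$ open sets contain $X$. Each of them has at most one vacancy, except possibly the set of the last group, which has at most $s-|X|$. The number of available vacancies is therefore at least
$$
n-2\ell-s+|X|\ge|X|,
$$
because $n\ge2s+\ell+1$ and $\ell<s$.
\end{proof}

\begin{prop}\label{prop:small}
For $2\le s<n/2$, there is an admissible list of $\lceil n(2n-1)/s\rceil$ sets of size at most $s$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:band} with $d=1,s+1,\dots,(p-2)s+1$. This is allowed because $d+2s-2\le ps-1<n$, and it serves the lengths $1,\dots,(p-1)s$. The chords of lengths $n-s,\dots,n-1$ are the reversals of those of lengths $1,\dots,s$, so a second copy of the list for $d=1$ serves them. Only the middle chords remain. Append the list of Lemma~\ref{lem:middle}, and insert each $w$ into $T(w)$. The number of sets is
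$$
2pn+\Big\lceil\frac{(2\ell+1)n}{s}\Big\rceil=\Big\lceil\frac{n(2n-1)}{s}\Big\rceil .
$$
The list serves all chords, so (A1) holds. The bands contribute $2pn\ge4n$ nonempty sets, so (A3) holds.

For (A2), let $F$ have $f$ points, $1\le f\le n-1$, and fix $w\in F$. The path $w+1,w+2,\dots,w+n-1$ contains a point outside $F$. Root the path there. The points of $F\setminus\{w\}$ then have $f-1$ distinct parent edges. Take these edges and the $n-1$ segments at $w$, each in both orientations. This is a noncrossing set $\Gamma$ of $2n+2f-4$ chords, each with an endpoint in $F$.

Map $\Gamma$ injectively into the list as it was before the insertions, using the sets of Lemma~\ref{lem:middle} for the middle chords only. All images meet $F$. The chords along the path have length $1$ or $n-1$, so every middle chord of $\Gamma$ has $w$ as an endpoint. Hence $T(w)$, which did not contain $w$, is not an image. After the insertions it is one more set that meets $F$.
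\end{proof}

\subsection{The case $s\ge n/2$}

Two bands already use $4n$ sets, which is now too many. We use a familiar device from design theory, and take one point off the circle. Let $2\le s\le n-1$ and $n\le2s$. Put $N=n-1$, and label the points by $\Z_N\cup\{\infty\}$. Let $\calL$ be the list of the $2n-2$ sets
\begin{align*}
I_i&=\{i,i+1,\dots,i+s-1\},\\
J_i&=\{i-s+2,\dots,i\}\cup\{\infty\},\qquad i\in\Z_N .
\end{align*}
Each of them has size $s$.

\begin{lem}\label{lem:layer}
The list $\calL$ has the following properties.
\begin{enumerate}[(a)]
\item Every $(t,c)$-coloring with $c\ge2$ makes at least $t+c-3$ members mixed.
\item Every set $F$ of $f$ points, $1\le f\le n-1$, meets at least $n+f-2$ members. It meets at least $n+f-1$ members if $n<2s$ and $F\ne\{\infty\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose first that $\infty$ is uncolored. Apply Lemma~\ref{lem:planar} on the circle $\Z_N$, and orient each segment so that its length is at most $N/2$. Since $N\le2s-1$, all lengths are at most $s-1$. Send $(i,j)$ to $I_i$ if it is the longest of these chords with tail $i$. Otherwise its length is at most $s-2$, and we send it to $J_j$. In that case it is the longest with head $j$, by Lemma~\ref{lem:fork} on $\Z_N$. The map is injective and its images are mixed.

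Now suppose that $\infty$ is colored, say red. Let $Y$ be the set of colored points that are not red. For each $j\in Y$, select the mixed set $J_j$. For a red $i\in\Z_N$, the union $I_i\cup J_i$ contains every point except possibly $i-s+1$. If $Y\ne\{i-s+1\}$, one of $I_i$ and $J_i$ is therefore mixed, and we select it. If $Y=\{i-s+1\}$, we select $I_{i-s+1}$, which contains $i$ and is mixed. This gives $t-1$ different mixed members, which suffices if $c=2$.

If $c\ge3$, then $|Y|\ge2$, so no $I_j$ with $j\in Y$ has been selected. For any $j,j'\in\Z_N$, we have $j'\in I_j$ or $j\in I_{j'}$. So the points $j\in Y$ for which $I_j$ is not mixed all have the same color. As $Y$ carries $c-1$ colors, we obtain at least $c-2$ further mixed members.

(b) Give each point of $F$ its own color, and all other points one further color. Mixed sets meet $F$, so (a) gives the first bound.

Let $n<2s$, that is, $N\le2s-2$. We must find $N+f$ members that meet $F$. A nonempty $X\subseteq\Z_N$ meets at least $\min(N,|X|+r-1)$ of the $N$ arcs of $r\ge1$ consecutive points. Indeed, their starting points form the set $X-\{0,\dots,r-1\}$, which grows with each increase of $r$ until it is all of $\Z_N$. If $\infty\notin F$, the number of members that meet $F$ is thus at least
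$$
\min(N,f+s-1)+\min(N,f+s-2).
$$
Both terms are at least $f$. If one equals $N$, we are done. Otherwise the sum is $2f+2s-3\ge N+f$. If $\infty\in F$ and $f\ge2$, then $F$ meets all $N$ sets $J_i$, and at least $\min(N,f+s-2)\ge f$ of the sets $I_i$.
\end{proof}

\begin{prop}\label{prop:large}
Let $2\le s\le n$. There is an admissible list of sets of size at most $s$ that has $4n-2$ members if $s=n/2$, and $4n-4$ members if $s>n/2$.
\end{prop}

\begin{proof}
If $s=n$, take $4n-4$ copies of the set of all points. The numbers required in (A1) and (A2) are at most $4n-6$ and $4n-5$.

If $s<n$, take two copies of $\calL$ in which different points play the role of $\infty$. Together they satisfy (A3), and they satisfy (A1) by Lemma~\ref{lem:layer}(a). If $s>n/2$, each $F$ differs from $\{\infty\}$ in at least one copy, so Lemma~\ref{lem:layer}(b) gives (A2). If $s=n/2$, append two sets of size $s$ that partition the points. Each $F$ meets one of them, as well as $2(n+f-2)$ members of the two copies, and (A2) holds again.
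\end{proof}

For $s=n/2$ we have $4n-2=n(2n-1)/s$. Propositions~\ref{prop:generic}, \ref{prop:small} and~\ref{prop:large} therefore prove Theorem~\ref{th:construction}.

\section{Discussion}

Like the theorem of \cite{bcs2} that it sharpens, Theorem~\ref{th:main} concerns one family of plaintexts that must distinguish \emph{all} keys. It is not a security guarantee for a particular key. The experiments in \cite{bcs2} indicate that dense random keys need only linearly many plaintexts, and for chosen plaintexts this is easy to confirm. Suppose that $\calD$ is separating, and that the columns $q_1$ and $q_i$ of $Q$ are linearly independent for each $i\ge2$. Let $Q'$ give the same laws as $Q$ on the $2n-1$ plaintexts $e_1,\dots,e_n$ and $e_1+e_2,\dots,e_1+e_n$. Then $Q'e_i=\theta_iq_i$ with unit scalars $\theta_i$, and $\theta_1q_1+\theta_iq_i$ is a multiple of $q_1+q_i$. This forces $\theta_i=\theta_1$, so $[Q']=[Q]$.

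Two questions are not settled here. First, for $s>n/2$ we determine the threshold exactly when $n=2^r+1$, and otherwise only up to $O(\log n)$. Closing this gap includes finding the unconstrained minimum $\mu(n,n)$. Second, our supports are explicit up to one bipartite matching, and the entries can be drawn at random, but we give neither a stability estimate nor an efficient recovery algorithm at the threshold.

\section{Conclusion}

For $2\le s\le n/2$, phase retrieval on $\C^n$ with $s$-sparse measurement vectors takes exactly $\lceil n(2n-1)/s\rceil$ vectors. This is also the number of $s$-sparse plaintexts needed to retrieve the key in BCS, for every phase symmetric filter under which retrieval is possible. The cost is thus of order $n^2/s$ rather than $n^2/s^2$. It is fully accounted for by the requirement that each coordinate be measured $2n-1$ times.

\end{document}
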